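# THE OPTIMAL RATE OF SIMULATED ANNEALING WITH SYMMETRIC UNIMODAL STEPS ON A BROWNIAN PATH

Claude

*Autonomous unpublished manuscript*

We determine how fast simulated annealing can approach the global minimum of a Brownian path. We allow all symmetric unimodal step distributions and all nonincreasing temperatures, and both may depend on the current point and value, subject to a weak continuity condition. Almost surely, the error after $n$ steps is eventually at least $\exp(-n^{1/3}\log^8 n)$, and a search that stores only its best point attains $\exp(-n^{1/3}/\log^2 n)$. For this class, the result answers a question of Calvin (1997) on the best rate of a Markovian algorithm. At zero temperature, with arbitrary steps chosen independently of the path, the best order in probability of $\log(1/\text{error})$ is exactly $n^{1/3}$. At zero temperature, with symmetric unimodal steps whose widths may depend on the whole past, it is $n^{1/2+o(1)}$.

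## 1. Introduction

This paper concerns the price that a global minimization method pays for forgetting its past. The objective is a continuous function on $[0,1]$ drawn from the Wiener measure. A method observes it at successive sites, and its error is the amount by which the smallest observed value exceeds the minimum.

Calvin (1997) showed that a search retaining two past observations can have error of order $n^{-(1-\delta)}$, whereas nonadaptive methods are limited to $n^{-1/2}$ [Ritter (1990)]. He then asked for the best possible rate of a Markovian algorithm, whose next site depends only on its present site and value. His example of such an algorithm was simulated annealing.

We answer this question for annealing with symmetric unimodal steps and nonincreasing temperatures, whose dependence on the state satisfies the continuity condition (2.1). The best rate is $\exp(-n^{1/3+o(1)})$. It is faster than every power of $n$, and it is attained at temperature zero. No cooling schedule improves the exponent $1/3$.

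For general algorithms, Calvin (2007) proved a lower bound of the form $\exp(-cn/\log n)$. Calvin, Hefter and Herzwurm (2017) obtained every polynomial rate in $L_p$. Grill, Valko and Munos (2018) reached error $\varepsilon$, with probability $1-\varepsilon$, using an expected $O(\log^2(1/\varepsilon))$ observations. The annealing algorithms considered here need $\log^{3-o(1)}(1/\varepsilon)$ steps, so they are strictly slower. For bounded memory, Calvin (2010) obtained any power of the Monte Carlo rate by storing sufficiently many observations.

Steps spread over many scales, as in our upper bound, are an established device; see Ingber (1989), Tikhomirov (2010) and Dietzfelbinger, Rowe, Wegener and Woelfel (2008). The closest lower bounds that we know are of order $\log(1/\varepsilon)$ for symmetric Markov search [Tikhomirov (2011)] and of squared logarithmic order for search on the integers with one fixed step distribution [Dietzfelbinger et al. (2008)].

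Our lower bounds rest on the principle that a stable algorithm cannot find an unstable solution. This principle is familiar in random combinatorial optimization [Gamarnik (2021); Gong, Huang, Li and Sellke (2026)]. The sensitivity of Brownian minima to perturbation appears in Warren (1999), and Wang, Tan and Scarlett (2020) use a two-point comparison for Brownian optimization with noisy observations. The main new ingredient here is a stability estimate for annealing far from equilibrium, Proposition 5.4.

Section 2 defines the algorithms and states the theorems. Section 3 proves the upper bounds on the error, and Section 4 proves the lower bounds at zero temperature. Sections 5 and 6 treat general temperatures.

## 2. Notation, results and the basic idea

Let $B$ be a standard Brownian motion on $[0,1]$, with minimum $B^*$ and minimizer $t^*$. When the objective is a fixed function $f$, we write $f^*$ for its minimum and $P^f$ for probability over the auxiliary randomness. Let $U_k$ be uniform on $(-1,1)$ and let $\zeta_k$ be exponential with mean 1. These variables are independent of each other and of $B$. We write $|A|$ for Lebesgue measure and put $\Lambda=\log n$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

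Our algorithms have the following form, with steps $\xi_k$ and temperatures $T_k\ge0$.

> Choose $X_0\in[0,1]$ independently of the objective.
>
> For $k=1,2,\ldots,$ set $Y_k\leftarrow X_{k-1}+\xi_k$. If $Y_k\in[0,1]$ and $f(Y_k)\le f(X_{k-1})+T_k\zeta_k$, set $X_k\leftarrow Y_k$. Otherwise set $X_k\leftarrow X_{k-1}$.

This is the Metropolis rule. The error is
$$\Delta_n=\min_{k\le n}f(X_k)-f^*,$$
so the algorithm is credited with the best value it has ever seen. The search is *monotone* if every $T_k$ is zero. When $\xi_k=aU_k$, we call $a$ the *half-width* and $[X_{k-1}-a,X_{k-1}+a]$ the *window*.

In an *annealing algorithm*, step $k$ has half-width $a_k(x,v)\ge0$ and temperature $T_k(x,v)\ge 0$, where $(x,v)=(X_{k-1},f(X_{k-1}))$. We require that $T_{k+1}\le T_k$. We also require that, for some constant $\kappa$, both $\phi=a_k$ and $\phi=T_k$ satisfy
$$\phi(x,v)\le\phi(x',v')\exp\{\kappa e^{k^{1/3}}(|x-x'|+|v-v'|)\}.\tag{2.1}$$
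The starting point and the functions $a_k,T_k$ may be random, jointly independent of $B$, $(U_k)$ and $(\zeta_k)$.

By Khinchine's theorem, every symmetric unimodal law is that of $aU_k$ for a random $a$. The class therefore contains annealing with Gaussian, Cauchy or uniform steps, under any prescribed schedule of step sizes and any cooling schedule.

Some restriction on the dependence on the state is needed to make the question meaningful. Consider a finite decision tree that branches on rounded function values. After an arbitrarily small displacement, its distinct nodes use distinct sites. The last site and value then determine the next site, because the whole history is stored in the digits of the last site.

**THEOREM 2.1.** *Consider the monotone search with*
$$\xi_k=2U_k\exp(-k^{1/3}\theta_k),$$
*where the $\theta_k$ are further independent variables, uniform on $(0,1)$. For $x\ge n^{-1/3}$,*
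$$P\big(\Delta_n>\exp(-xn^{1/3})\big)\le Cx^{1/3}.$$
*Almost surely, $\Delta_n\le\exp(-n^{1/3}/\log^2n)$ for all large $n$.*

This search is an annealing algorithm. Our main theorem says that its exponent is the best in the class.

**THEOREM 2.2.** *For $n\ge n_0(\kappa)$, every annealing algorithm satisfies*
$$P\big(\Delta_n\le\exp(-4n^{1/3}\log^7n)\big)\le C/\log^2n.\tag{2.2}$$
*Almost surely, $\Delta_n\ge\exp(-n^{1/3}\log^8n)$ for all large $n$.*

At zero temperature we can remove the logarithms, and the steps need not be symmetric, unimodal or mutually independent.

**THEOREM 2.3.** *Fix $x>0$. Uniformly over monotone searches in which $(X_0,\xi_1,\xi_2,\ldots)$ is independent of $B$,*
$$P\big(\Delta_n\le\exp(-xn^{1/3})\big)\le Cx^{-1/3}+o(1)\qquad(n\to\infty).$$

The last theorem measures the gain from using the history to choose the widths.

**THEOREM 2.4.** *Consider monotone searches with $\xi_k=a_kU_k$, where $a_k$ is any function, possibly randomized, of the history before step $k$.*

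(a) *For each $n$ there is such a search for which $P(\Delta_n\le\exp(-\sqrt n/\log^2n))\to1$ as $n\to\infty$.*

(b) *For fixed $x>0$, uniformly over such searches, $P(\Delta_n\le\exp(-x\sqrt n))\le Cx^{-1/6}+o(1)$.*

Here is a heuristic account of the exponents. To reach error $2^{-L}$, a search must pass through $L$ spatial scales. At scale $d$, with probability of order $\delta$, the path has a second valley at distance about $d$ from $t^*$ whose bottom is within $\delta\sqrt d$ of $B^*$. The same near ties account for the infinite mean of the limiting location error in Calvin (1997, Section 3).

Among $L$ scales, some scale has a near tie with $\delta\approx1/L$. The two valley floors have width about $\delta^2d$, so a jump between them takes about $L^2$ proposals of size $d$. A search that does not know which scale is the difficult one must spend that many proposals at every scale, giving $n\approx L^3$. A search that can identify the scale needs only $n\approx L^2$.

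## 3. The path near its minimum and the upper bounds

Let $R$ be a two-sided three-dimensional Bessel process with $R(0)=0$. Let $Q$ be a probability under which $t^*$ is uniform on $(0,1)$ and independent of $R$, and
$$B(t)=R(t-t^*)-R(-t^*).$$
The auxiliary variables keep their law and their independence.

Under $P$, the minimizer has the arcsine law. Given $t^*$, the two sides of the path are independent Brownian meanders [Denisov (1984)]. A meander of length $s$ has density $\sqrt{\pi s/2}/R(s)$ with respect to the Bessel process [Imhof (1984)]. Hence, on events determined by $B$ and the auxiliary variables,
$$\frac{dP}{dQ}=\frac1{2R(-t^*)R(1-t^*)}.$$
This density is in $L^{3/2}(Q)$, and its reciprocal is in $L^2(P)$. Hölder's inequality gives
$$P(A)\le CQ(A)^{1/3},\qquad Q(A)\le CP(A)^{1/2}.\tag{3.1}$$

Put $\gamma_\pm(y)=\sup\{t\ge0:R(\pm t)\le y\}$. By the theorem of Pitman (1975), the excursions of $(R(t):t\ge0)$ above its future infimum, indexed by the level $y$ of that infimum, form a Poisson process. Their lengths $z$ have intensity $dy\,dz/\sqrt{2\pi z^3}$. Given the lengths, they are independent Brownian excursions. In particular, $\gamma_+$ has stationary independent increments, and $R(\gamma_+(y)+\cdot)-y$ is a Bessel process independent of the excursions at levels up to $y$. With $\Phi$ the normal distribution function,
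$$Q(\gamma_\pm(y)>t)=2\Phi(y/\sqrt t)-1\le y/\sqrt t.\tag{3.2}$$

Let $S_0=[0,1]$ and $S_j=\{t:B(t)\le B^*+2^{-j}\}$ for $j\ge1$. Put $\rho_j=\max(4^{-j},\operatorname{diam}S_j)$.

**LEMMA 3.1.** *Let $Z_j=\rho_j/|S_{j+1}|$ for all $j$, or let $Z_j=4^j\rho_j$ for all $j$. Then, for $u>0$,*
$$E_Q\min\Big(1,u^{-1}\sum_{0\le j<L}Z_j\Big)\le CLu^{-1/2}.$$

PROOF. The function $\min(1,\cdot)$ is subadditive, so it suffices to prove $Q(Z_j>z)\le Cz^{-1/2}$. We have
$$\rho_j\le4^{-j}+\gamma_-(2^{-j})+\gamma_+(2^{-j}),$$
and (3.2) settles the second case.

For the first, assume by symmetry that $t^*\le1/2$. Let $\tau$ be the first positive time at which $R=2^{-j-1}$. Then $|S_{j+1}|\ge\min(\tau,1/2)$, so
$$Z_j\le2+\frac{4^{-j}+\gamma_-(2^{-j})+(\gamma_+(2^{-j})-\tau)}{\tau}.$$
The numerator is independent of $\tau$ by the strong Markov property. By (3.2), it exceeds $w$ with probability at most $C(4^jw)^{-1/2}$. Since $E_Q(4^j\tau)^{-1/2}$ is a finite constant, the tail bound follows. □

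PROOF OF THEOREM 2.1. If $2\exp(-k^{1/3})\le\rho\le1$, the density of $\xi_k$ on $[-\rho,\rho]$ is at least
$$\frac{2/\rho-1}{4k^{1/3}}\ge\frac1{4k^{1/3}\rho}.$$
Let $1\le L\le n^{1/3}/3$. The bound applies to $\rho=\rho_j$ whenever $j<L$ and $n/2<k\le n$. Given the path, such a step from $S_j\setminus S_{j+1}$ enters $S_{j+1}$ with probability at least $1/(4n^{1/3}Z_j)$, where $Z_j=\rho_j/|S_{j+1}|$.

The search never leaves a set $S_j$ that it has entered. Thus the expected number of steps $k\in(n/2,n]$ that begin outside $S_L$ is at most $4n^{1/3}\sum_{j<L}Z_j$. Markov's inequality and Lemma 3.1 give
$$Q(\Delta_n>2^{-L})\le CLn^{-1/3}.$$
For larger $L$ this inequality is trivial. The first assertion follows from (3.1).

For the second, take $n=2^i$ and $L=\lceil n^{1/3}\Lambda^{-3/2}\rceil$, and apply the Borel–Cantelli lemma under $Q$. Then use $P\ll Q$ and the monotonicity of $\Delta_n$. □

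PROOF OF THEOREM 2.4(a). Put $r_j=4^{-j}\Lambda^{-2}$ and $W_0=[0,1]$. In stage $j$, divide the interval $W_j$ into equal cells of length between $r_j/2$ and $r_j$. At each step use the smallest window containing $W_j$. End the stage when every cell has received a proposal. Then retain the observed sites whose values are within $2^{-j}$ of the best value. Let $W_{j+1}$ be the smallest interval containing all points of $[0,1]$ within $r_j$ of a retained site.

By Gaussian tail bounds and (3.1), with probability tending to 1,
$$B(t)\le B^*+2^{-j}\quad\text{whenever }|t-t^*|\le r_j\text{ and }0\le j\le n.$$
On this event, induction shows that $t^*\in W_j$ and that the error after stage $j$ is at most $2^{-j}$. For $j\ge2$, the sites defining $W_j$ and the states during stage $j$ lie in $S_{j-2}$. The half-widths in that stage are therefore at most $2\rho_{j-2}$.

By the coupon collector bound, the expected duration of stage $j$, given the path, is at most $Cm_j\log(2+m_j)$. Here $m_j=\Lambda^24^j\rho_{j-2}$, and $\rho_{-2}=\rho_{-1}=1$. Take $L=\lceil2\sqrt n/\Lambda^2\rceil$. Lemma 3.1 and (3.1) show that $\sum_{j\le L}m_j\le\Lambda^{5/2}L^2$ with probability tending to 1. Stages $0,\ldots,L$ then have total expected duration at most $C\Lambda^{7/2}L^2=o(n)$. Markov's inequality completes the proof. □

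## 4. Lower bounds for monotone search

Suppose that a path on which an algorithm succeeds can be changed, in many distinguishable ways, into comparably likely paths on which it fails. Then success must be rare. The next lemma makes this precise. For piecewise linear $g$ with $g(0)=0$, put
$$\mathcal E(f,g)=\int g'\,df+\frac12\int(g')^2\,dt.$$

**LEMMA 4.1.** *Let $(F_i,g_i,H_i)$ be a finite family, where $F_i$ is a set of paths, $g_i$ is as above, and $H_i$ is an event concerning the objective and the run. Suppose that at most $M$ of the $H_i$ can occur together. Let $\varphi$ be a function of the path with values in $[0,1]$ such that, for $f\in F_i$,*
$$\mathcal E(f,g_i)\le b,\qquad P^{f+g_i}(H_i)\ge\varphi(f).$$
*Then, with $K=\sum_i1_{F_i}(B)$ and any $m>0$,*
$$E\varphi(B)\le P(K<m)+e^bM/m.$$

PROOF. The Cameron–Martin formula gives
$$P(H_i)=E\big[P^{B+g_i}(H_i)e^{-\mathcal E(B,g_i)}\big]\ge e^{-b}E[\varphi(B);B\in F_i].$$
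Summing over $i$ yields $E[K\varphi(B)]\le e^bM$, which implies the claim. □

Fix $0<\delta\le1/10$. For a scale $j\in(L,2L]$, write $d=4^{-j}$ and $y=\delta2^{-j}$. A path $f$ has a *trap at scale $j$ with offset $z\in[d,2d]$* if the two valleys
$$V_0=[t^*-20y^2,t^*+20y^2],\qquad V_1=V_0+z$$
have the following properties.

1. The set $\{f\le f^*+y\}$ is contained in $V_0\cup V_1$.
2. The valley $V_1$ contains an interval $I\subset[0,1]$ of the grid of mesh $y^2/8$ on which $f\le f^*+y$.

**LEMMA 4.2.** *There is $c_0>0$ with the following property. Let $G_j\subset[4^{-j},2\cdot4^{-j}]$ be deterministic Borel sets such that $|G_j|\ge4^{-j}/2$ for all but $c_0L$ of the scales $j\in(L,2L]$. With $P$-probability at least $1-C(\delta L)^{-1/3}-o(1)$, at least $c\delta L$ of these scales have a trap with offset in $G_j$. The term $o(1)$ tends to zero as $L\to\infty$, uniformly in $\delta$ and the $G_j$.*

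PROOF. Work under $Q$. Let
$$A_j=\{\gamma_-(y)\le y^2,\ \gamma_+(y/2)\le y^2\}.$$
Let $A_j'$ be the event that the following three conditions hold.

(i) Among the excursions at levels in $(y/2,3y/4]$, one has length $z\in G_j$, and the others have total length at most $y^2$.

(ii) The long excursion exceeds $y/2$ throughout $[16y^2,z-16y^2]$.

(iii) $R(\gamma_+(3y/4)+t)\le y$ for $0\le t\le y^2/4$, and $\gamma_+(y)-\gamma_+(3y/4)\le y^2$.

On $A_j\cap A_j'$,
$$\{R\le y\}\subset[-y^2,18y^2]\cup[z-16y^2,z+3y^2],$$
and (iii) supplies the interval $I$. So there is a trap, provided that $t^*\le1-3\cdot4^{-L}$.

By the Poisson description, (i) has probability
$$\frac y4\int_{G_j}\frac{dz}{\sqrt{2\pi z^3}}\;Q(\gamma_+(y/4)\le y^2).$$
An excursion of length $z$ has the law of $(1-t/z)R(tz/(z-t))$ and is reversible. Hence, by (3.2), condition (ii) has conditional probability at least $1-2Q(\gamma_+(y)\ge16y^2)\ge1/2$. Condition (iii) is independent of (i) and (ii), and has a fixed positive probability by scaling. Thus $p_j=Q(A_j')\le C\delta$, and $p_j\ge c\delta$ when $|G_j|\ge d/2$.

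The law of the sequence $(1_{A_j})$ does not depend on $\delta$. The sequence is stationary and ergodic, because Brownian scaling is mixing. Put $c_0=Q(A_j)/4>0$. With probability $1-o(1)$, at least $2c_0L$ of the $A_j$ occur, and then $\sum_jp_j1_{A_j}\ge c\delta L$.

Now reveal the negative half of $R$, followed by the excursions of the positive half in increasing order of level. The event $A_j$ is known at level $y/2$, while $A_j'$ depends only on the levels in $(y/2,y]$. Therefore $\sum_j1_{A_j}(1_{A_j'}-p_j)$ is a sum of martingale differences, with variance at most $C\delta L$. Chebyshev's inequality and (3.1) finish the proof. □

PROOF OF THEOREMS 2.3 AND 2.4(b). We may assume that $x$ exceeds a large absolute constant. Let
$$S=\{|X_n-t^*|\le4^{-2L-1}\}.$$
By (3.1) and (3.2), $P(\Delta_n\le2^{-3L})\le P(S)+o(1)$ as $L\to\infty$.

Call a trap *sealed* if no step $k\le n$ has $X_{k-1}$ in one of its valleys and $Y_k$ in the other. Suppose that the run observes a site in the interval $I$ of a sealed trap. Its state then has value at most $f^*+y$ and lies in $V_1$. Indeed, a rejected proposal in $I$ must have come from one of the valleys, and it cannot have come from $V_0$. By monotonicity, the state stays in $V_1$ through time $n$. Consequently, on $S$, the run never observes $I$.

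Condition on all the auxiliary variables. Let $F_{j,I}$ be the set of paths having a sealed trap at scale $j$ with interval $I$. Let $g_{j,I}$ be the symmetric tent on $I$ with minimum $-2y$. Its slopes are $\pm32/y$, so $\mathcal E(f,g_{j,I})\le128$ on $F_{j,I}$.

If $f\in F_{j,I}$ and $S$ occurs, the run on $f+g_{j,I}$ is identical to the run on $f$, but the minimizer has moved into the interior of $I$. The new objective therefore satisfies
$$H_{j,I}=\{t^*\in\operatorname{int}I,\ \ d/2\le|X_n-t^*|\le3d\}.$$
At most two of these events can occur together. Apply Lemma 4.1 with $\varphi=1_S$ and average over the auxiliary variables. If $K'$ is the number of scales with a sealed trap, then
$$P(S)\le P(K'<m)+C/m.\tag{4.1}$$

For Theorem 2.3, take $L=\lfloor xn^{1/3}/3\rfloor$ and $\delta=n^{-1/3}$, and condition on the steps. Let $G_j$ consist of the points of $[d,2d]$ at distance more than $40y^2$ from all of $|\xi_1|,\ldots,|\xi_n|$. A trap with offset in $G_j$ is sealed.

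If $|G_j|<d/2$, then more than $1/(160\delta^2)$ of the $|\xi_k|$ lie in $[d/2,3d]$. Each step is counted at no more than two scales. So this happens at no more than $320n\delta^2\le c_0L$ scales. Lemma 4.2 and (4.1), with $m=c\delta L$, prove Theorem 2.3.

For Theorem 2.4(b), take $L=\lfloor x\sqrt n/3\rfloor$, $\delta=(xn)^{-1/2}$ and $G_j=[d,2d]$. Given the path, fix one trap at each scale that has one. A proposal from one valley can reach the other only if its half-width is at least $d/2$. Its conditional probability of doing so is then at most $40\delta^2$. Thus each trap is unsealed with probability at most $40/x$. At least half of the traps are sealed, except with probability $80/x$. Since $\delta L\sim\sqrt x/3$, Lemma 4.2 and (4.1) give the result. □

## 5. Stability of annealing

At positive temperature a search can climb out of a trap, so the preceding argument fails. We show instead that annealing does not notice a slight raising of a whole neighborhood of the minimizer. In this section $n$ is large, and the coordinates are rescaled so that this neighborhood has size of order 1.

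Let $f$ be continuous on an interval containing $[-n^{13},n^{13}]$, with minimum $f(0)=0$. Call $f$ *regular* if it satisfies the following conditions.

(R1) For $s,t\in[-n^{13},n^{13}]$,
$$|f(s)-f(t)|\le\Lambda\max(|s-t|,n^{-16})^{1/2}.$$

(R2) On each closed interval $W\subset[-n^{13},n^{13}]$, the occupation measure of $f$ has a density $\ell_W$ such that, for $u\ge\min_Wf$,
$$\ell_W(u)\le\Lambda^2\big(u-\min_Wf+n^{-7}\big).$$

(R3) $\{f\le n^3\}\subset[-n^{10},n^{10}]$.

**LEMMA 5.1.** *The process $R$ is regular with probability at least $1-3n^{-2}$.*

PROOF. By (3.2), condition (R3) fails with probability at most $2n^{-2}$. We first check the other two conditions for a Brownian motion $\beta$, on all of $[0,4n^{13}]$. Each union bound below has polynomially many terms, each at most $Ce^{-c\Lambda^2}$.

A first union bound shows that the oscillation of $\beta$ on every interval $[s,t]$ with endpoints in $n^{-16}\mathbb Z$ is at most $\frac12\Lambda\sqrt{t-s}$. This implies (R1).

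Next let $s$ be a point of that grid, and let $b,z\le n^8$ be positive multiples of $n^{-8}$. Run $\beta$ from time $s$ until it hits $\beta(s)-b$. By the first Ray–Knight theorem [Revuz and Yor (1991), Chapter XI], its local time at height $u$ above that level is a squared Bessel process in $u$, started at zero. The dimension is 2 for $u\le b$ and 0 afterward. This process is dominated by the squared modulus of a planar Brownian motion. A second union bound therefore shows that, for all such $s,b,z$, these local times are at most $\Lambda^2z$ for $0\le u\le z$.

Given $W$, round its left endpoint down to a grid point $s$. Take the smallest $b$ for which $\beta(s)-b$ is not reached during $[s,\max W]$. By (R1), this level is within $(\Lambda+1)n^{-8}$ of $\min_W\beta$. Rounding the height above it up to a multiple $z$ of $n^{-8}$ gives (R2).

Finally, rescale to $[0,1]$ and apply the second inequality of (3.1). Restrict to $\{1/4\le t^*\le3/4\}$, which under $Q$ is independent of $R$. By scale invariance, $R$ violates (R1) or (R2) with probability at most $n^{-2}$. □

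Consider the Metropolis rule on the domain of $f$, with half-width and temperature depending on the step number, the state and its value. Call the chain *frozen* if these parameters equal constants $\bar a_k$ and $\bar T_k$ whenever $|X_{k-1}|\le n^{13}$, and $\bar T_k$ is nonincreasing. Such a chain is nearly monotone.

**LEMMA 5.2.** *Let $f$ be regular and the chain frozen. Suppose that $f(X_k)\le n^2$ and $\bar T_k\le n^2$. With conditional probability at least $1-n^{-10}$ given the first $k$ steps,*
$$f(X_i)\le f(X_k)+n^{-7}+80\Lambda\bar T_k\qquad\text{for all }k\le i\le n.$$

PROOF. Put $v=f(X_k)+n^{-7}$ and $b=40\Lambda\bar T_k$, so that $v+3b\le n^3$. Until its value exceeds $v+2b$, the chain lies in $[-n^{10},n^{10}]$. We may therefore use the constant parameters everywhere. Steps at zero temperature come last and cannot raise the value, so we discard them.

Let $\sigma$ be the first time after $k$ at which a step with half-width at least $n^{-17}$ is accepted. Before $\sigma$, the chain is within $n^{-16}$ of $X_k$, so its value is at most $v$. Except with probability $n^{-39}$, all the $\zeta_i$ with $k<i\le n$ are at most $40\Lambda$. In that case $f(X_\sigma)\le v+b$, and the first value above $v+2b$, if any, is at most $v+3b$.

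Define
$$\pi_i(x)=n^{-23}\exp\{(v+2b-f(x))/\bar T_i\}.$$
By detailed balance, step $i$ preserves the measure $\pi_i(x)\,dx$. Because the temperatures do not increase, $\pi_i\le\pi_{i+1}$ on $\{f\le v+2b\}$. Also, $\pi_i\ge n^{17}$ on $\{f\le v+b\}$.

On the event $\{\sigma=l,\ f(X_l)\le v+b\}$, the subprobability density of $X_l$ is at most $n^{17}$, and hence at most $\pi_l$. By induction, if we also require all values before time $i$ to be at most $v+2b$, the density of $X_i$ is at most $\pi_i$.

On $\{v+2b<f\le v+3b\}$ we have $\pi_i\le n^{-23}$, and this set has measure at most $2n^{10}$. Summing over $l<i\le n$ bounds the probability of failure by $n^{-39}+n^{-11}$. □

The next lemma is a version of the standard comparison through the Hellinger process [Jacod and Shiryaev (2003), Chapter V].

**LEMMA 5.3.** *Let two chains, with laws $P_0$ and $P_1$, have the same starting point and the same proposal rule. Let them accept proposal $k$ with probabilities $\alpha_k$ and $\alpha_k'$, respectively. Put*
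$$h_k=1-\sqrt{\alpha_k\alpha_k'}-\sqrt{(1-\alpha_k)(1-\alpha_k')},\qquad\eta=E_0\sum_{k\le n}h_k.$$
*Then $P_1(A)\ge\frac14(P_0(A)-16\eta)$ for every event $A$ concerning the first $n$ steps.*

PROOF. Under $P_0$, let $\Pi_k$ be the square root of the likelihood ratio of the first $k$ decisions. Then $\Pi_k^2$ is a supermartingale. Given the past and proposal $k$, the mean of $\Pi_k$ is $\Pi_{k-1}(1-h_k)$.

Let $\sigma$ be the first $k$ with $\Pi_k\ge2$, or $n$ if there is none. Then $E_0\Pi_\sigma\ge1-2\eta$, so $E_0(\Pi_\sigma-1)^2\le4\eta$. If $\Pi_n<1/2$, then $|\Pi_\sigma-1|\ge1/2$. Hence $P_0(\Pi_n<1/2)\le16\eta$. Now use $P_1(A)\ge E_0[\Pi_n^2;A]$. □

We will use two elementary bounds. With $\alpha^+=\max(\alpha,\alpha')$,
$$h\le|\alpha-\alpha'|,\qquad h\le\frac{(\alpha-\alpha')^2}{2\alpha^+(1-\alpha^+)}.\tag{5.1}$$

**PROPOSITION 5.4.** *Let $f$ be regular and the chain frozen. Let $1/n\le\delta\le1$. Suppose that $g$ is $\delta$-Lipschitz, vanishes outside $[-3,3]$, and satisfies $0\le g\le\delta$. Put*
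$$N=\#\{k\le n:n^{-6}\le\bar a_k\le n^{12}\}.$$
*For every event $A$ determined by $X_0,\ldots,X_n$,*
$$P^{f+g}(A)\ge\tfrac14\big(P^f(A)-C\Lambda^5\delta\sqrt N-C/n\big).$$

PROOF. We may assume that $\delta^2N\le1$. The two chains use the same parameters at every state, so it suffices to bound $\eta$ in Lemma 5.3. Consider a step from $x$, with $v=f(x)$, half-width $a$, window $W$ and temperature $T$. Let $\bar h$ be the mean of $h$ over the proposal $Y$. It vanishes if $W$ misses $[-3,3]$.

*Negligible steps.* If $|x|>2n^2$, the proposal lands in $[-3,3]$ with probability at most $3n^{-2}$, so $\bar h\le3n^{-2}$. Suppose from now on that $|x|\le2n^2$. Then the constant parameters are in force, and $v\le2\Lambda n$. The first bound of (5.1) gives $\bar h\le Cn^{-2}$ in each of three further cases.

- If $T>n^2$, then $|\alpha-\alpha'|\le\delta/T$.
- If $T\le n^2$ and $a>n^{12}$, then $|Y|\le n^{10}$ with probability at most $n^{-2}$. For other proposals, (R3) makes both acceptance probabilities at most $e^{-n/2}$.
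- If $0<a<n^{-6}$, use the same $\zeta$ for both decisions. They can differ only if $|f(Y)-v-T\zeta|\le\delta a$. This has probability at most $\delta\sup\ell_W$, which is at most $n^{-2}$ by (R1) and (R2).

Steps with $a=0$ contribute nothing. Altogether, the steps considered so far contribute at most $C/n$ to $\eta$. Call the remaining steps whose windows meet $[-3,3]$ *active*. There are at most $N$ of them.

*One active step.* Put
$$\epsilon=\delta(a\wedge1)\ge n^{-7},\qquad\tau=\max(T,\epsilon),\qquad D=v-\min_Wf.$$
The perturbation changes the increment $z=f(Y)-v$ by at most $\epsilon$. We claim that $h\le\psi(z)$, where
$$\psi(z)=\begin{cases}0,&z<-\epsilon,\\ \epsilon/\tau,&-\epsilon\le z\le2\epsilon,\\ (\epsilon/\tau)^2\big(e^{z/(2\tau)}-1\big)^{-1},&z>2\epsilon.\end{cases}$$
The first two lines follow from the first bound of (5.1). In the third, $\alpha^+\le e^{-z/(2\tau)}$. If $T\le\epsilon$, use $h\le\alpha^+$. If $T>\epsilon$, use the second bound of (5.1) together with $|\alpha-\alpha'|\le\alpha^+\epsilon/T$.

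Since $\tau/\epsilon\le n^9$,
$$\int\psi(z)\,dz\le C\Lambda\epsilon^2/\tau,\qquad\int_0^\infty z\psi(z)\,dz\le C\epsilon^2.$$
By (R2), $\ell_W(v+z)\le\Lambda^2(D+\max(z,0)+\epsilon)$. Therefore
$$\bar h\le\frac1{2a}\int\psi(z)\ell_W(v+z)\,dz\le C\Lambda^3\frac{\epsilon^2}a\Big(1+\frac D\tau\Big).\tag{5.2}$$

Call an active step *steep* if $D>\Lambda^2\tau$. Since $\epsilon^2/a\le\delta^2$, the active steps that are not steep contribute at most $C\Lambda^5\delta^2N$ to $\eta$.

Call a steep step a *drop* if $f(Y)\le v-3D/4$. A drop is always accepted. By (R1), any proposal within $(D/(4\Lambda))^2$ of a minimizer of $f$ on $W$ is a drop, and this distance lies between $n^{-16}$ and $a$. So the conditional probability $q$ of a drop is at least $D^2/(32\Lambda^2a)$. For a steep step, (5.2) now gives
$$\bar h\le C\Lambda^3\frac{\epsilon D}a\le C\Lambda^4\delta\sqrt{(a\wedge1)q}.\tag{5.3}$$

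*Counting drops.* By Lemma 5.2, outside an event of probability at most $n^{-9}$, the following holds for every drop: all later values are at most
$$v-3D/4+n^{-7}+80\Lambda T\le v-D/2.\tag{5.4}$$

Sort the drops into classes $s\le a<2s$, where $s$ is an integer power of 2. There are at most $C\Lambda$ classes. For a given class, divide the line into cells of length $s$. An active step in this class starts within $3+2s$ of the origin, and hence in one of at most $C/(s\wedge1)$ cells.

Consider the drops of one class that start in one cell. For each, let $u$ be the height of its starting value above the minimum of $f$ on the cell. The window contains the cell, so $u\le D$. If another of these drops follows, with height $u'$, then (5.4) gives
$$0\le u'\le u-D/2\le u/2.$$
In particular, $u\ge D/2\ge n^{-7}$. Since always $u\le n^2$, there are at most $C\Lambda$ such drops. Summing over cells and classes, and bounding the sum by $n$ on the exceptional event, we obtain
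$$E^f\sum_k(\bar a_k\wedge1)\,1_{\{\text{step }k\text{ is a drop}\}}\le C\Lambda^2.$$

By (5.3) and the Cauchy–Schwarz inequality, the steep steps contribute at most $C\Lambda^5\delta\sqrt N$ to $\eta$. Hence $\eta\le C\Lambda^5\delta\sqrt N+C/n$. □

## 6. The lower bound for annealing

PROOF OF THEOREM 2.2. By conditioning, we may take $X_0$ and the functions $a_k,T_k$ to be deterministic. Put
$$L=\lceil n^{1/3}\Lambda^7\rceil,\qquad\delta=\Lambda^3/L,\qquad f_j(t)=2^j\big(f(t^*+4^{-j}t)-f^*\big).$$
Call $f$ *good* if $t^*$ is at distance at least $1/n$ from $0$, $1$ and $X_0$, and $f_j$ is regular for $L\le j\le5L$. Under $Q$, let $\Omega_0$ be the event that $t^*$ has this property and that the corresponding rescalings of $R$ are regular. The path is good on $\Omega_0$, and $Q(\Omega_0^c)\le C/n$ by Lemma 5.1.

*Freezing the parameters.* Fix a good $f$, and put $\bar a_k=a_k(t^*,f^*)$ and $\bar T_k=T_k(t^*,f^*)$. Modify the algorithm so that it uses these constants whenever its state is within $n^{13}4^{-L}$ of $t^*$. Write $\bar P$ for the laws of the modified algorithm. For every $j\ge L$, it is frozen in the coordinates of $f_j$, with constants $4^j\bar a_k$ and $2^j\bar T_k$.

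Let $|g|\le2^{-L}$. By (R1), $|f+g-f^*|\le n^72^{-L}$ in the neighborhood just specified. Multiplying a half-width or a temperature by $e^u$ changes the law of a step by at most $|u|$ in total variation. Condition (2.1) therefore gives, for $n\ge n_0(\kappa)$,
$$\|P^{f+g}-\bar P^{f+g}\|_{TV}\le C\kappa n^{14}e^{n^{1/3}}2^{-L}\le1/n.\tag{6.1}$$

*From the best value to the final state.* We claim that
$$\bar P^f\big(|X_n-t^*|\le\tfrac124^{-2L}\big)\ge P^f(\Delta_n\le2^{-5L})-2/n.\tag{6.2}$$
Work under $\bar P^f$. Suppose that $k\le n$ is the first time at which $f(X_k)\le f^*+2^{-5L}$. By (R3), $|X_k-t^*|\le n^{10}4^{-5L}$, so $k\ge1$.

If $\bar T_k\le2^{-3L}$, apply Lemma 5.2 and (R3) to $f_{3L}$. Except with probability $n^{-10}$, they give $|X_n-t^*|\le n^{10}4^{-3L}\le\frac124^{-2L}$.

We next show that the case $\bar T_k>2^{-3L}$ is negligible. Put $\rho=4^{-4L}$. Since $|X_0-t^*|\ge1/n$, there is a last accepted step $i\le k$ with half-width at least $\rho$. The states $X_i,\ldots,X_k$ are within $2n\rho$ of $t^*$. From such a state, a proposal with half-width below $\rho$ raises the value by at most $\Lambda2^{-4L}$. At a temperature above $2^{-3L}$, it is rejected with probability at most $\Lambda2^{-L}$. Thus, outside an event of probability at most $n\Lambda2^{-L}$,
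$$X_k=Y_i+\sum_{i<l\le k:\ \bar a_l<\rho}\bar a_lU_l.$$

For fixed $i$ and $k$, the sum is independent of the first $i$ steps. The probability that step $i$ has half-width at least $\rho$ and that the right side falls within $n^{10}4^{-5L}$ of $t^*$ is therefore at most $n^{10}4^{-L}$. Summing over $i$ and $k$ and using (6.1) proves (6.2).

*Scales that receive few proposals.* For $L<j\le2L$, let
$$N_j=\#\{k\le n:n^{-6}\le4^j\bar a_k\le n^{12}\}.$$
Each $k$ is counted at no more than $15\Lambda$ scales. Hence
$$J(f)=\{j\in(L,2L]:N_j\le30n\Lambda/L\}$$
has at least $L/2$ elements. For $j\in J(f)$,
$$\Lambda^5\delta\sqrt{N_j}\le C\Lambda^8\sqrt{n\Lambda/L^3}\le C\Lambda^{-2}.\tag{6.3}$$

*Moving the minimizer.* Let $I$ be an interval of the grid of mesh $4^{-j}$. Let $F_{j,I}$ be the set of good paths such that
$$j\in J(f),\qquad t^*\in I,\qquad\inf_{t\ge3}f_j(t)<\delta.$$
We keep only the nonempty sets. Define
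$$g_{j,I}(t)=\delta2^{-j}\min\big\{1,\ \max\big(0,\,2-4^j\operatorname{dist}(t,I)\big)\big\}.$$
Then $g_{j,I}(0)=0$. By (R1), $\mathcal E(f,g_{j,I})\le2\delta\Lambda+\delta^2\le1$ on $F_{j,I}$.

Let $f\in F_{j,I}$. The perturbation equals $\delta2^{-j}$ within $4^{-j}$ of $t^*$, and it vanishes at distances of $3\cdot4^{-j}$ or more. So the minimum of $f+g_{j,I}$ is less than $f^*+\delta2^{-j}$, and every minimizer is farther than $4^{-j}$ from the old one. By (R3), it is also within $n^{10}4^{-j}$ of the old one.

Suppose that the run on $f+g_{j,I}$ ends within $\frac124^{-2L}$ of the old minimizer. It then satisfies
$$H_{j,I}=\big\{\operatorname{dist}(X_n,I)\le4^{-j},\ \ \tfrac124^{-j}\le|X_n-t^*|\le2n^{10}4^{-j}\big\},$$
where $t^*$ now denotes the minimizer of the objective being searched. At most $C\Lambda$ of the events $H_{j,I}$ can occur together. Apply Proposition 5.4 to $f_j$, and use (6.1)–(6.3). For $f\in F_{j,I}$, this gives
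$$P^{f+g_{j,I}}(H_{j,I})\ge\varphi(f):=\tfrac14\max\big\{0,\ P^f(\Delta_n\le2^{-5L})-C\Lambda^{-2}\big\}.\tag{6.4}$$

*Counting near ties.* Under $Q$, the events
$$\{\gamma_+(\delta2^{-j-1})-\gamma_+(\delta2^{-j-2})>3\cdot4^{-j}\},\qquad L<j\le2L,$$
are independent. Each has probability at least $c\delta$, by (3.2). On $\Omega_0$, the $j$th event implies $\inf_{t\ge3}f_j(t)<\delta$ for $f=B$.

The set $J(B)$ is a function of $t^*$ and $B^*=-R(-t^*)$. It is therefore independent of these events, which involve only the positive half of $R$. Let $K=\sum_{j,I}1_{F_{j,I}}(B)$. Since $\delta L=\Lambda^3$, the Chernoff bound gives $Q(K<c\Lambda^3)\le C/n$.

Lemma 4.1, (3.1) and (6.4) now yield
$$E\varphi(B)\le Cn^{-1/3}+C\Lambda/\Lambda^3.$$
Hence $P(\Delta_n\le2^{-5L})\le C\Lambda^{-2}$, which implies (2.2) because $5\log2<4$. These probabilities are summable along $n=2^i$. The Borel–Cantelli lemma and the monotonicity of $\Delta_n$ give the almost sure statement. □

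## 7. Final remarks

Theorems 2.1 and 2.2 describe almost every individual path. For the search of Theorem 2.1,
$$\frac{\log\log(1/\Delta_n)}{\log n}\to\frac13\qquad\text{almost surely},$$
and no annealing algorithm in the sense of Section 2 has a larger upper limit.

We have not tried to minimize the powers of $\log n$. Theorem 2.3 shows that none is needed in the bound in probability for monotone search with prescribed steps. We do not know whether a positive temperature can improve $\log(1/\Delta_n)$ by an unbounded factor, although Theorem 2.2 limits any such gain to a power of $\log n$.

The proof of Theorem 2.2 uses the monotonicity of the temperatures in an essential way, through Lemma 5.2. Schedules with repeated reheating, and acceptance rules other than the Metropolis rule, are not covered.
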